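\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\qed}{\hfill$\Box$\vskip 2ex}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ai}{\mathcal{A}}
\newcommand{\Bi}{\mathcal{B}}
\newcommand{\Ci}{\mathcal{C}}
\newcommand{\Di}{\mathcal{D}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Gi}{\mathcal{G}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Ki}{\mathcal{K}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Mi}{\mathcal{M}}
\newcommand{\Ni}{\mathcal{N}}
\newcommand{\Oi}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ri}{\mathcal{R}}
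\newcommand{\Ti}{\mathcal{T}}
\newcommand{\Ui}{\mathcal{U}}
\newcommand{\Vi}{\mathcal{V}}
\newcommand{\Zi}{\mathcal{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Kr}{Kr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Alternating Projections and Quasi-Local\\
Stabilization of Quantum States of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given finitely many fixed-point sets of quantum channels in finite dimension, with nonzero intersection, we find a necessary and sufficient condition for the intersection to be stabilizable by channels that each fix one of the sets. When it holds, a canonical family of idempotent channels converges in every order that uses each of them infinitely often. The limit is independent of the order, and the error is exponentially small in the number of completed rounds. We then characterize the multipartite states, of any rank, that can be stabilized by quasi-local channels, and prove that they are exactly those stabilized by frustration-free quasi-local semigroups. Earlier characterizations required a pure state, a full-rank state, or a condition on supports. Johnson, Ticozzi and Viola conjectured that their intersection criterion holds for every rank. We disprove this with a rank-two state of four qubits. We also exhibit a nine-qubit state that is not stabilizable, but becomes so when each qubit is given an unoccupied third level.
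\end{abstract}

\section{Introduction}

Engineered dissipation can make a chosen quantum state attract every initial condition. If, in addition, no step of the protocol disturbs that state, one speaks of {\em stabilization}: the protocol can then be prolonged or restarted without harm. In a multipartite system each step usually acts on a few subsystems only, and it becomes a structural question which states can be stabilized at all. For pure targets the answer is well established. They are the unique ground states of frustration-free Hamiltonians with the given locality \cite{kraus,vwc,tv}.

For mixed targets, Johnson, Ticozzi and Viola \cite{jtv} attached to each neighborhood a minimal set $\Fi_j$ of operators that must be fixed whenever the target $\rho$ is. They showed that
\begin{equation}\label{eq:I}
\textstyle\bigcap_j\Fi_j=\spn(\rho)
\end{equation}
is necessary for frustration-free stabilization in continuous time. They proved it sufficient if $\rho$ has full rank or, more generally, if the supports of the $\Fi_j$ intersect in the support of $\rho$. They also observed that this last requirement is not necessary, and conjectured that \eqref{eq:I} alone suffices for every rank \cite[Sec.~1.2]{jtv}. Later constructions of parent generators have addressed matrix product density operators \cite{bondarenko,liu}. To our knowledge, the general question has remained open.

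The discrete-time theory is due to Ticozzi, Zuccato, Johnson and Viola \cite{tzjv}, and rests on a quantum version of the method of alternating projections \cite{halperin}. Their most general convergence result \cite[Thm.~7]{tzjv} concerns fixed-point sets $\Ai_1,\dots,\Ai_r$ that obey the {\em support condition}
\begin{equation}\label{eq:S}
\textstyle\supp\big(\bigcap_j\Ai_j\big)=\bigcap_j\supp(\Ai_j).
\end{equation}
It states that suitable idempotent channels, applied cyclically, converge to a projection onto $\bigcap_j\Ai_j$. For quasi-local stabilization they obtain necessary and sufficient conditions for pure and for full-rank targets \cite[Thms.~8, 9]{tzjv}.

In this work we remove the assumptions on rank and support from both problems, always in finite dimension. Our main tool is the algebra $\Ai^\flat$ spanned by the support projectors of the states in a fixed-point set $\Ai$.
\begin{itemize}
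\item A nonzero intersection $\bigcap_j\Ai_j$ can be stabilized by channels that each fix some $\Ai_j$ {\em if and only if} it has the same dimension as $\bigcap_j\Ai_j^\flat$. The projections of \cite{tzjv} then converge to one and the same limit in every order that uses each of them infinitely often, with no bound on the waiting times (Theorem~\ref{thm:main}).
\item A state of any rank is quasi-locally stabilizable {\em if and only if} it satisfies \eqref{eq:I} and a linear reachability condition. An explicit family of local maps then works, either cyclically or at random, and the same criterion governs frustration-free semigroups (Theorem~\ref{thm:ql}). If two neighborhoods cover the system, or if the neighborhoods are connected and every subsystem has an unoccupied level, the criterion becomes $\dim\bigcap_j\Fi_j^\flat=1$ (Theorem~\ref{thm:flat}).
\item The conjecture of \cite{jtv} is false, already in rank two. We identify two different obstructions (Propositions~\ref{prop:four} and \ref{prop:nine}).
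\end{itemize}

Without \eqref{eq:S}, the projections need not share an invariant state of full rank on their common support, so the weighted inner product of \cite{tzjv} is unavailable. So are the classical results on orthogonal projections in arbitrary order \cite{amemiya}, which cover the full-rank case. We use instead a lower bound, in the completely positive order, that holds uniformly over all products. It is modeled on convergence arguments for stochastic matrices with positive diagonals and symmetric zero patterns \cite{lorenz,moreau}; see \cite{ssr,mst} for other quantum versions of consensus. Our constants depend on the given sets, and we make no claim on how they scale with the system size.

Section~\ref{sec:prelim} fixes the notation and introduces support algebras. Section~\ref{sec:ap} contains the results on alternating projections. Section~\ref{sec:ql} treats quasi-local stabilization and gives the counterexamples.

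\section{Preliminary material}\label{sec:prelim}

\subsection{Maps and their products}

Let $\Hi\simeq\C^d$, and let $\Bi(\Hi)$ be the space of operators on $\Hi$. A {\em state} is a density operator. A {\em projector} is an orthogonal projection $P$ on $\Hi$, and $P^\perp\equiv I-P$. The support of a set of operators is the span of their supports. We abbreviate ``completely positive'' as CP and ``trace preserving'' as TP. The identity map is $\Ii$, and $\Phi^\dag$ is the Hilbert--Schmidt adjoint of $\Phi$. An idempotent CPTP map is a {\em CPTP projection}.

We write $\Phi\succeq\Psi$ if $\Phi-\Psi$ is CP. Such inequalities between CP maps can be added and composed. The {\em Kraus space} $\Kr(\Phi)$ of a CP map is the span of its Kraus operators, which is the range of its Choi matrix. We need three standard facts.
\begin{itemize}
\item[(K1)] $\Kr(\Phi+\Psi)=\Kr(\Phi)+\Kr(\Psi)$, and $\Kr(\Phi\Psi)$ is the span of $\Kr(\Phi)\Kr(\Psi)$.
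\item[(K2)] If $\Kr(\Psi)\subseteq\Kr(\Phi)$, then $\Phi\succeq c\Psi$ for some $c>0$, as one sees by comparing Choi matrices.
\item[(K3)] The support of a state fixed by $\Phi$ is invariant under $\Kr(\Phi)$.
\end{itemize}
CPTP maps contract the trace norm $\|\cdot\|_1$. For a state $\sigma$ and a projector $P$, the identity $\sigma-P\sigma P=P^\perp\sigma+P\sigma P^\perp$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:gentle}
\|\sigma-P\sigma P\|_1\le 2\sqrt{\Tr(P^\perp\sigma)}.
\end{equation}

Given maps $\Phi_1,\dots,\Phi_r$ and a {\em word} $w=(j_1,\dots,j_t)$ in the letters $1,\dots,r$, we set
\[\Phi_w\equiv\Phi_{j_t}\cdots\Phi_{j_1},\qquad \Phi_\emptyset\equiv\Ii .\]
A {\em round} is a segment of consecutive letters in which all $r$ letters occur. We denote by $m(w)$ the largest number of disjoint rounds in $w$. Along an infinite sequence of letters, $m\to\infty$ exactly when each letter occurs infinitely often.

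\subsection{Fixed-point sets and support algebras}

A {\em fixed-point set} is the space of all operators fixed by some CPTP map. By the structure theorem \cite{bnpv,wolf}, any such set has the form
\begin{equation}\label{eq:block}
\Ai=\bigoplus_\ell\big[\Bi(\Hi_{S,\ell})\otimes\tau_\ell\big]\oplus 0,
\end{equation}
where $\Hi=\bigoplus_\ell(\Hi_{S,\ell}\otimes\Hi_{F,\ell})\oplus\Hi_0$ and $\tau_\ell$ is a full-rank state on $\Hi_{F,\ell}$. Let $\Pi_\ell$ project onto the $\ell$-th block, so that $P=\sum_\ell\Pi_\ell$ projects onto $\supp(\Ai)$. Define
\begin{align}
\Pc(X)&\equiv\bigoplus_\ell\big[\Tr_{F,\ell}(\Pi_\ell X\Pi_\ell)\otimes\tau_\ell\big]\oplus0,\nonumber\\
\Ei_\Ai(X)&\equiv\Pc(X)+\Tr(P^\perp X)\,\omega,\qquad \omega\equiv\frac{\Pc(P)}{\Tr P}.\label{eq:can}
\end{align}
The state $\omega$ has support $\ran P$. The map $\Ei_\Ai$ is a CPTP projection onto $\Ai$, so every nonzero set of the form \eqref{eq:block} is a fixed-point set. This is the map constructed in the proof of \cite[Thm.~7]{tzjv}. We call it the {\em canonical projection}, and its second term the {\em reset}.

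\begin{defin}
The {\em support algebra} and the {\em noise algebra} of $\Ai$ are, respectively,
\[\Ai^\flat\equiv\bigoplus_\ell[\Bi(\Hi_{S,\ell})\otimes I]\oplus0,\quad
\Ki\equiv\bigoplus_\ell[I\otimes\Bi(\Hi_{F,\ell})]\oplus0 .\]
\end{defin}

The following properties are read off the block form.
\begin{itemize}
\item[(F1)] $\Ai$ is $\dag$-closed and contains the positive and negative parts of its Hermitian elements. Moreover, $\Ai^\flat\Ai\subseteq\Ai$ and $\dim\Ai^\flat=\dim\Ai$.
\item[(F2)] The nonzero projectors in $\Ai^\flat$ are exactly the support projectors of the states in $\Ai$, and they span $\Ai^\flat$.
\item[(F3)] $\Ai^\flat$ consists of the operators $M=PMP$ that commute with $\Ki$.
\item[(F4)] $\Kr(\Pc)=\Ki$ and $\Pc^\dag(I)=P$.
\end{itemize}
By (F3) and (F4), every $M\in\Ai^\flat$ satisfies $\Pc^\dag(M)=M$. Hence $\Tr(M\omega)=\Tr M/\Tr P$, and
\begin{equation}\label{eq:dual}
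\Ei_\Ai^\dag(M)=M+\frac{\Tr M}{\Tr P}\,P^\perp,\qquad M\in\Ai^\flat .
\end{equation}

The next lemma is a form of the Koashi--Imoto theorem \cite{ki}. We include its short proof.

\begin{lemma}\label{lem:ki}
If a CPTP map fixes every element of $\Ai$, then its Kraus operators belong to
\[\Ui\equiv\{K: KP\in\Ki\}=\Ki+\Bi(\Hi)P^\perp .\]
The range of each projector in $\Ai^\flat$ is invariant under $\Ui$.
\end{lemma}

\pf Let $K$ be a Kraus operator. For each unit vector $s\in\Hi_{S,\ell}$ the state $\ketbra{s}\otimes\tau_\ell$ is fixed, so $K$ preserves $s\otimes\Hi_{F,\ell}$ by (K3). Thus $K$ preserves the $\ell$-th block, and every $s$ is an eigenvector of each operator $(I\otimes\bra{f})K(I\otimes\ket{f'})$ with $f,f'\in\Hi_{F,\ell}$. These operators are therefore scalars, which means $KP\in\Ki$. If $R\in\Ai^\flat$ is a projector and $K\in\Ui$, then $KR=KPR=RKP$. \qed

\section{Alternating projections in arbitrary order}\label{sec:ap}

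In this section $\Ai_1,\dots,\Ai_r$ are arbitrary fixed-point sets on $\Hi$. We write $P_j$, $\Pc_j$, $\omega_j$, $\Ki_j$ for the objects attached to $\Ai_j$, and $\Ei_j$ for its canonical projection. Let
\[\hat\Ai\equiv\bigcap_j\Ai_j,\qquad \Mi\equiv\bigcap_j\Ai_j^\flat .\]
The set $\Mi$ is a $\dag$-algebra. Its unit is a projector $Q$ with $Q\le P_j$ for all $j$, and we put $Q=0$ if $\Mi=\{0\}$.

\subsection{Uniform bounds on products}

We begin with the estimate that replaces orthogonality. It does not assume a common invariant state.

\begin{lemma}[Uniform minorization]\label{lem:minor}
Let $\Gi_1,\dots,\Gi_r$ be CPTP maps whose Kraus spaces are $\dag$-closed and contain $I$. Let $\Ci$ be the commutant of the union of these spaces, and $\Di$ the Hilbert--Schmidt orthogonal projection onto $\Ci$. There is $c\in(0,1]$ such that
\begin{itemize}
\item[(i)] $\Gi_w\succeq c\,\Ii$ for every word $w$;
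\item[(ii)] $\Gi_w\succeq c\,\Di$ whenever $m(w)\ge d^2$.
\end{itemize}
\end{lemma}

\pf Let $\mathfrak K$ be the unital $\dag$-algebra generated by the Kraus spaces. The map $\Di$ is the Haar average of $X\mapsto UXU^\dag$ over the unitaries of $\mathfrak K$. Hence it is CPTP with $\Kr(\Di)=\mathfrak K$, and $\Di\succeq b'\Ii$ for some $b'>0$. Each $\Gi_j^\dag$ fixes $\Ci$ pointwise, so
\begin{equation}\label{eq:absorb}
\Di\,\Gi_j=\Di .
\end{equation}
Put $\bar\Gi=\frac1r\sum_j\Gi_j$ and $L=d^2$. The spaces $\Kr(\bar\Gi^k)$ increase with $k$, and remain constant once two consecutive ones agree. Thus $\Kr(\bar\Gi^L)=\mathfrak K$, and $\bar\Gi^L\succeq b\,\Di$ for some $b>0$.

We now use induction on $r$. There is $a\in(0,1]$ such that $\Gi_u\succeq a\Ii$ whenever $u$ has length one or omits some letter. For length one this is (K2). For words omitting a letter it is (i) applied to the $r$ subfamilies of size $r-1$; if $r=1$, only the empty word omits a letter.

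Remove from $w$ its shortest final segment $v_1$ that is a round, and repeat on what is left. This greedy choice yields the largest possible number of rounds. So $w=u\,v_m\cdots v_1$, where $m=m(w)$ and $u$ omits a letter. By minimality, each $v_i$ is one letter followed by a word that omits a letter. Hence $\Gi_v\succeq a^2\Ii$ for every segment $v$ of $v_i$. For each $j$ we can write $v_i=v'jv''$, which gives $\Gi_{v_i}\succeq a^4\Gi_j$. Averaging over $j$ gives $\Gi_{v_i}\succeq a^4\bar\Gi$.

If $m\ge L$, write $w=w'v_L\cdots v_1$. By \eqref{eq:absorb},
\[\Gi_w\succeq a^{4L}\,\bar\Gi^L\Gi_{w'}\succeq a^{4L}b\,\Di\,\Gi_{w'}=a^{4L}b\,\Di\succeq a^{4L}bb'\,\Ii .\]
If $m<L$, then $\Gi_w\succeq a^{2m+1}\Ii\succeq a^{2L}\Ii$. The smallest of these constants serves as $c$. \qed

We apply the lemma to the auxiliary CPTP maps
\[\Gi_j(X)\equiv\Pc_j(X)+P_j^\perp XP_j^\perp ,\]
whose Kraus spaces $\Ki_j+\C P_j^\perp$ are unital $\dag$-algebras. In the rest of this section $\Ci$, $\Di$ and $c$ refer to these maps. By (F3),
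\begin{equation}\label{eq:MC}
\Mi=\{M\in\Ci:\ M=P_jMP_j\ \text{for all } j\}.
\end{equation}
The number $1-\Tr\Pc_w(\sigma)$ is the probability that some reset occurs along $w$. We next bound it from below.

\begin{lemma}[Probability of a reset]\label{lem:reset}
There is $\epsilon\in(0,1]$ such that, for every state $\sigma$ and every word with $m(w)>d^2$,
\[1-\Tr\Pc_w(\sigma)\ge\epsilon\,\Tr(Q^\perp\sigma).\]
\end{lemma}

\pf The operator $Y=\Di(\sum_jP_j^\perp)$ is positive and lies in $\Ci$, and so does the projector $Z$ onto its kernel. Since $0=\Tr(ZY)=\sum_j\Tr(ZP_j^\perp)$, we have $Z\le P_j$ for all $j$. By \eqref{eq:MC}, $Z\in\Mi$ and so $Z\le Q$. Therefore $Y\ge\eta Q^\perp$ for some $\eta\in(0,1]$.

For each $j$, the word $w$ has an initial segment $uj$ with $m(u)\ge d^2$. The maps $\Pc_i$ do not increase the trace of positive operators, and $\Pc_u\preceq\Gi_u$. Using (F4) and Lemma~\ref{lem:minor}(ii),
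\begin{align*}
\Tr\Pc_w(\sigma)&\le\Tr[P_j\Pc_u(\sigma)]\le1-\Tr[P_j^\perp\Gi_u(\sigma)]\\
&\le1-c\Tr[P_j^\perp\Di(\sigma)].
\end{align*}
Averaging over $j$ gives $\Tr\Pc_w(\sigma)\le1-\frac cr\Tr(Y\sigma)$. Take $\epsilon=c\eta/r$. \qed

\subsection{Conserved quantities and stabilization}

We can now prove the two main results of this section. The first has no hypothesis on the sets $\Ai_j$, and says which information about the initial state survives. Define
\begin{align*}
\Oi&\equiv\C I+\{M\in\Mi:\Tr M=0\},\\
\Zi&\equiv\{X:\Tr(OX)=0\ \text{for all } O\in\Oi\}.
\end{align*}

\begin{thm}[Loss of memory]\label{thm:memory}
Each $\Ei_j^\dag$ fixes $\Oi$ pointwise. There are $C>0$ and $\theta\in(0,1)$, depending only on $\Ai_1,\dots,\Ai_r$, such that
\[\|\Ei_w(X)\|_1\le C\theta^{m(w)}\|X\|_1\]
for all $X\in\Zi$ and all words $w$.
\end{thm}

\pf The first claim follows from \eqref{eq:dual}. It shows that the $\dag$-closed space $\Zi$ is invariant under every $\Ei_j$. It is then enough to find $m_0$ and $\kappa<1$ such that
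\begin{equation}\label{eq:contr}
\|\Ei_w(X)\|_1\le\kappa\|X\|_1
\end{equation}
for Hermitian $X\in\Zi$ and $m(w)\ge m_0$. Indeed, such a word splits into $\lfloor m(w)/m_0\rfloor$ words with at least $m_0$ rounds each. Since $X$ is traceless, we may rescale so that $X=\sigma-\sigma'$, with states $\sigma,\sigma'$ and $\|X\|_1=2$.

Let $w=(j_1,\dots,j_t)$. Sorting terms by the time of the first reset gives, for any state $\sigma$,
\begin{equation}\label{eq:first}
\Ei_w(\sigma)=\Pc_w(\sigma)+\sum_{s=1}^t\delta_s\,\Ei_{(j_{s+1},\dots,j_t)}(\omega_{j_s}).
\end{equation}
Here $\delta_s=\Tr[P_{j_s}^\perp\Pc_{(j_1,\dots,j_{s-1})}(\sigma)]\ge0$. If $m(w)>d^2$, Lemma~\ref{lem:reset} gives
\[\textstyle\sum_s\delta_s=1-\Tr\Pc_w(\sigma)\ge\epsilon\Tr(Q^\perp\sigma).\]

{\em Case $Q=0$.} Choose $\mu>0$ with $\omega_j\ge\mu P_j$ for all $j$. The state $\Ei_{(j_1,\dots,j_s)}(\sigma')$ is supported in $\ran P_{j_s}$, so it is at most $\omega_{j_s}/\mu$. For $m(w)>d^2$, \eqref{eq:first} then gives $\Ei_w(\sigma)\ge\mu\epsilon\,\Ei_w(\sigma')$. Hence
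\[\Ei_w(X)=[\Ei_w(\sigma)-\mu\epsilon\,\Ei_w(\sigma')]-(1-\mu\epsilon)\Ei_w(\sigma')\]
is a difference of two positive operators of trace $1-\mu\epsilon$. This proves \eqref{eq:contr}.

{\em Case $Q\ne0$.} We have $\Pc_j^\dag(Q)=Q$ and $\Tr(Q\omega_j)\ge1/d$, and \eqref{eq:dual} gives $\Ei_j^\dag(Q)\ge Q$. Taking the expectation of $Q$ in \eqref{eq:first}, we find for $m(w)>d^2$ that
\[\Tr[Q^\perp\Ei_w(\sigma)]\le(1-\epsilon/d)\Tr(Q^\perp\sigma).\]
Let $\beta=(c/5)^2$. By iteration, there is $m_1$ such that $\Tr[Q^\perp\Ei_u(\sigma)]\le\beta$ for all states $\sigma$ whenever $m(u)\ge m_1$. Set $m_0=m_1+d^2$, and write $w=uv$ with $m(u)\ge m_1$ and $m(v)\ge d^2$.

Put $X'=\Ei_u(X)\in\Zi$ and $X''=QX'Q$. By \eqref{eq:gentle}, $\|X'-X''\|_1\le4\sqrt\beta$. As $Q\in\Ci$, the operator $\Di(X'')=Q\Di(X')Q$ lies in $\Mi$ by \eqref{eq:MC}. For traceless $M\in\Mi$ we have $\Tr[M\Di(X'')]=\Tr(MX')=0$. So $\Di(X'')$ is a multiple of $Q$, and
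\[\|\Di(X'')\|_1=|\Tr X''|=|\Tr(Q^\perp X')|\le\beta .\]
The maps $\Ei_j$ and $\Gi_j$ agree on $Q\Bi(\Hi)Q$ and preserve this space. Hence
\[\Ei_v(X'')=(\Gi_v-c\Di)(X'')+c\,\Di(X'').\]
By Lemma~\ref{lem:minor}, $\Gi_v-c\Di$ is CP, and it multiplies traces by $1-c$. Altogether,
\[\|\Ei_w(X)\|_1\le2(1-c)+\beta+4\sqrt\beta\le2-c,\]
which is \eqref{eq:contr} with $\kappa=1-c/2$. \qed

Call a CPTP map {\em admissible} if it fixes at least one of the sets $\Ai_j$ pointwise. It need not be idempotent. The second result shows that the canonical projections succeed whenever any admissible sequence does.

\begin{thm}[Fixed-point set stabilization]\label{thm:main}
Assume $\hat\Ai\ne\{0\}$. Then $\dim\hat\Ai\le\dim\Mi$, and the following are equivalent.
\begin{itemize}
\item[(a)] There is a sequence of admissible maps under which the distance from $\hat\Ai$ tends to zero for every initial state.
\item[(b)] $\supp(\hat\Ai)=\supp(\Mi)$.
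\item[(c)] $\dim\hat\Ai=\dim\Mi$.
\item[(d)] $\hat\Ai$ is a fixed-point set, and there are $C>0$ and $\theta\in(0,1)$ such that, for all words $w$ and states $\sigma$,
\[\|\Ei_w(\sigma)-\Ei_{\hat\Ai}(\sigma)\|_1\le C\theta^{m(w)} .\]
\end{itemize}
\end{thm}

\pf By (F1), $\hat\Ai$ is spanned by states. So it contains a state $\hat\rho$ with support $\supp(\hat\Ai)$. By (F2), the support projector $\hat P$ of $\hat\rho$ lies in $\Mi$, and thus $0\ne\hat P\le Q$. In particular $\dim\Oi=\dim\Mi$, and this is the codimension of $\Zi$. Every $\Ei_w$ fixes $\hat\Ai$, so Theorem~\ref{thm:memory} gives $\hat\Ai\cap\Zi=\{0\}$. The inequality follows.

(a)$\Rightarrow$(b). Suppose that $R=Q-\hat P$ is nonzero. It is a projector in every $\Ai_j^\flat$. By Lemma~\ref{lem:ki}, a state supported in $\ran R$ stays there under all admissible maps. Such a state is at trace distance at least $1$ from $\hat\Ai$, which contradicts (a).

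(b)$\Rightarrow$(c). By (F1), $M\mapsto M\hat\rho$ maps $\Mi$ into $\hat\Ai$. It is injective, because $M\hat\rho=0$ implies $M=MQ=M\hat P=0$.

(c)$\Rightarrow$(d). We have $\Bi(\Hi)=\hat\Ai\oplus\Zi$ as vector spaces. Let $\hat\Ei$ be the projection onto $\hat\Ai$ along $\Zi$. Since $\Ei_w-\hat\Ei=\Ei_w(\Ii-\hat\Ei)$, Theorem~\ref{thm:memory} gives the estimate with $\hat\Ei$ in place of $\Ei_{\hat\Ai}$. Being a limit of CPTP maps, $\hat\Ei$ is CPTP, so $\hat\Ai$ is a fixed-point set. By (F2), $\hat\Ai^\flat\subseteq\Mi$, and equality holds by (c). Now \eqref{eq:dual} shows that $\Ei_{\hat\Ai}^\dag$ fixes $\Oi$. Thus $X-\Ei_{\hat\Ai}(X)\in\Zi$ for all $X$, that is, $\Ei_{\hat\Ai}=\hat\Ei$.

(d)$\Rightarrow$(a). Apply the $\Ei_j$ cyclically. \qed

\noindent{\em Remark:} We always have
\[\textstyle\supp(\hat\Ai)\subseteq\supp(\Mi)\subseteq\bigcap_j\supp(\Ai_j).\]
The support condition \eqref{eq:S} asks that both inclusions be equalities, whereas only the first one matters. Hence Theorem~\ref{thm:main} contains \cite[Thm.~7]{tzjv}. The extension is strict: (c) holds whenever all $\Ai_j$ are $\dag$-algebras, while \eqref{eq:S} fails for
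\begin{align*}
\Ai_1&=\spn\{\ketbra0,\ketbra1\},\\
\Ai_2&=\spn\{\ketbra0,\ketbra1+\ketbra2\}.
\end{align*}
Condition (c) can also fail. Take $\Ai_j=\C\oplus\C\tau_j$ on $\C\oplus\C^2$, with full-rank states $\tau_1\ne\tau_2$. Then $\dim\hat\Ai=1$ and $\dim\Mi=2$.
\vskip 1ex

Inside $\supp(\hat\Ai)$ no condition is needed. This is essentially the full-rank case of \cite{tzjv}, and we record it for later use.

\begin{cor}\label{cor:inside}
If $\hat\Ai\neq\{0\}$, then $\hat\Ai$ is a fixed-point set. There are $C>0$ and $\theta\in(0,1)$ such that $\|\Pc_w(\sigma)-\Ei_{\hat\Ai}(\sigma)\|_1\le C\theta^{m(w)}$ for all words $w$ and all states $\sigma$ supported in $\supp(\hat\Ai)$.
\end{cor}

\pf Since $\hat P\in\Ai_j^\flat$, the set $\hat P\Ai_j\hat P\subseteq\Ai_j$ has the form \eqref{eq:block} on $\ran\hat P$, with full support. Its canonical projection there is the restriction of $\Pc_j$. These sets intersect in $\hat\Ai$, which has full support on $\ran\hat P$. So they satisfy (b), and (d) gives both claims. \qed

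\subsection{Robustness against random orders}

The estimate in Theorem~\ref{thm:main}(d) holds for each word separately. It therefore applies to random orders, even dependent ones.

\begin{cor}\label{cor:random}
Assume the equivalent conditions of Theorem~\ref{thm:main}. Let the letters be random, each having conditional probability at least $q>0$ given the past, and let $w_t$ consist of the first $t$ letters. Then $\Ei_{w_t}(\sigma)\to\Ei_{\hat\Ai}(\sigma)$ almost surely, and the expected error decays exponentially in $t$.
\end{cor}

\pf Given the past, the next $r$ letters form a round with probability at least $q^r$. Hence
\begin{equation}\label{eq:random}
\mathbb E\,\theta^{m(w_t)}\le[1-q^r(1-\theta)]^{\lfloor t/r\rfloor}.
\end{equation}
The expected errors are thus summable, which gives almost sure convergence. \qed

\section{Quasi-local stabilization for arbitrary rank}\label{sec:ql}

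\subsection{Locality and stabilizability notions}

Let $\Hi=\bigotimes_{a=1}^n\Hi_a$, and fix {\em neighborhoods} $\Ni_1,\dots,\Ni_r$, that is, subsets of $\{1,\dots,n\}$. We assume that they cover all subsystems. They are {\em connected} if any two are joined by a chain of overlapping ones. For a set $S$ of subsystems, $\overline S$ is its complement, $\Hi_S$ its Hilbert space, and $\rho_S$ the reduced state of $\rho$. A {\em neighborhood map} on $\Ni_j$ has the form $\Phi\otimes\Ii_{\overline\Ni_j}$. The following notions are those of \cite{tzjv} and \cite{jtv}.

\begin{defin}
(i) A state $\rho$ is {\em quasi-locally stabilizable} (QLS) if there is a sequence of CPTP neighborhood maps, each fixing $\rho$, that drives every state to $\rho$ from every starting time.
(ii) It is {\em frustration-free QLS} (FFQLS) if there are Lindblad generators $\Li_j$, acting on $\Ni_j$, with $\Li_j(\rho)=0$ and $\exp(t\sum_j\Li_j)(\sigma)\to\rho$ for every state $\sigma$.
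\end{defin}

\subsection{Minimal fixed-point sets and reachability}

A map $\Phi\otimes\Ii_{\overline\Ni_j}$ fixes $\rho$ exactly when $\Phi$ fixes every element of the {\em Schmidt span}
\[\Sigma_j(\rho)\equiv\{\Tr_{\overline\Ni_j}[(I\otimes Y)\rho]:Y\in\Bi(\Hi_{\overline\Ni_j})\}.\]
Let $\Fi_{\Ni_j}$ be the intersection of all fixed-point sets on $\Hi_{\Ni_j}$ that contain $\Sigma_j(\rho)$. Finitely many of them already give this intersection, so it is a fixed-point set by Corollary~\ref{cor:inside}. Its support is $\supp(\rho_{\Ni_j})$, because
\[\rho_{\Ni_j}\in\Sigma_j(\rho)\subseteq\Bi(\supp\rho_{\Ni_j}).\]
This is the minimal fixed-point set of \cite{jtv,tzjv}, where a finite procedure for computing it is given. Set
\[\Fi_j\equiv\Fi_{\Ni_j}\otimes\Bi(\Hi_{\overline\Ni_j}).\]

We use the notation of Section~\ref{sec:ap} with $\Ai_j=\Fi_j$, so that $\Mi=\bigcap_j\Fi_j^\flat$. A subscript $\Ni_j$ marks the objects attached to $\Fi_{\Ni_j}$. Thus $P_j=P_{\Ni_j}\otimes I$, $\Ki_j=\Ki_{\Ni_j}\otimes I$ and $\Pc_j=\Pc_{\Ni_j}\otimes\Ii$. A CPTP map on $\Ni_j$ that fixes $\rho$ fixes all of $\Fi_j$. By Lemma~\ref{lem:ki}, its Kraus operators lie in
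\[\Ui_j\equiv\big[\Ki_{\Ni_j}+\Bi(\Hi_{\Ni_j})P_{\Ni_j}^\perp\big]\otimes I .\]

\begin{defin}
The {\em reachability subspace} $\Ri$ is the smallest subspace that contains $\supp(\rho)$ and is invariant under all $\Ui_j^\dag$.
\end{defin}

Since $I\in\Ui_j$, it is the last term $\Ri_d$ of the increasing chain
\[\textstyle\Ri_0=\supp(\rho),\qquad\Ri_{k+1}=\sum_j\spn(\Ui_j^\dag\,\Ri_k),\quad k<d .\]

Theorem~\ref{thm:main} does not by itself settle the local problem. The canonical projection onto $\Fi_j$ resets the whole system, so it is in general not a neighborhood map. We use instead two local CPTP projections:
\begin{align*}
\Ei_j^{\rm in}&\equiv\big[\Pc_{\Ni_j}+\Tr(P^\perp_{\Ni_j}\,\cdot\,)\,\omega_{\Ni_j}\big]\otimes\Ii,\\
\Ei_j^{\rm out}&\equiv\big[\Pc_{\Ni_j}+\Tr(P^\perp_{\Ni_j}\,\cdot\,)\,P^\perp_{\Ni_j}/\Tr P^\perp_{\Ni_j}\big]\otimes\Ii .
\end{align*}
The second terms are omitted if $P_{\Ni_j}^\perp=0$. Both maps fix $\rho$. Their average
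\[\Ti_j\equiv\tfrac12(\Ei_j^{\rm in}+\Ei_j^{\rm out})\]
resets the neighborhood to a full-rank state, as the ground-state cooling maps of \cite{vwc} do. By (F4) it has the largest possible Kraus space, $\Kr(\Ti_j)=\Ui_j$.

\subsection{Characterization of stabilizable states}

\begin{thm}[QLS states of arbitrary rank]\label{thm:ql}
For any state $\rho$, the following are equivalent.
\begin{itemize}
\item[(a)] $\rho$ is QLS.
\item[(b)] $\bigcap_j\Fi_j=\spn(\rho)$ and $\Ri=\Hi$.
\item[(c)] $(\Ti_r\cdots\Ti_1)^t(\sigma)\to\rho$ exponentially fast, for every state $\sigma$.
\item[(d)] If maps are drawn independently and uniformly from the list of $2r$ projections $\Ei_j^{\rm in},\Ei_j^{\rm out}$, then every state converges to $\rho$ almost surely.
\item[(e)] $\rho$ is FFQLS.
\end{itemize}
\end{thm}

\pf (a)$\Rightarrow$(b) and (e)$\Rightarrow$(b). The subspace $\Ri^\perp$ is invariant under every $\Ui_j$. Hence every CPTP neighborhood map that fixes $\rho$ has two properties: it fixes $\bigcap_j\Fi_j$ pointwise, and it preserves the set of states supported in $\Ri^\perp$. Both pass to products and to limits. In case (e) they hold for each $e^{t\Li_j}$, and so for $\exp(t\sum_j\Li_j)$ by the Trotter formula. By linearity, a stabilizing evolution sends every operator $X$ to $\Tr(X)\rho$ in the limit. The first property then gives \eqref{eq:I}. The second gives $\Ri^\perp=\{0\}$, since $\Ri^\perp$ is orthogonal to $\supp(\rho)$.

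(b)$\Rightarrow$(c) and (b)$\Rightarrow$(d). Let $\Pi$ project onto $\supp(\rho)$. Let $\Phi$ be either $\Ti_r\cdots\Ti_1$ or $\bar\Ti\equiv\frac1r\sum_j\Ti_j$. We first show that $\supp(\rho)$ is attractive for $\Phi$, by the usual test for a single map (cf.\ \cite{cirillo}). In both cases $\Kr(\Phi)\supseteq\sum_j\Ui_j$, so the support of $(\Phi^\dag)^k(\Pi)$ contains $\Ri_k$. Thus $(\Phi^\dag)^d(\Pi)\ge\gamma I$ for some $\gamma\in(0,1)$. The operator $A=(\Phi^\dag)^d(\Pi^\perp)$ satisfies $0\le A\le(1-\gamma)I$ and $\Tr(\rho A)=0$. It follows that $A\le(1-\gamma)\Pi^\perp$, and
\begin{equation}\label{eq:leak}
\Tr[\Pi^\perp\Phi^t(\sigma)]\le(1-\gamma)^{\lfloor t/d\rfloor}.
\end{equation}

The maps $\Ei_j^{\rm in}$, $\Ei_j^{\rm out}$ and $\Ti_j$ preserve $\Pi\Bi(\Hi)\Pi$ and agree with $\Pc_j$ there. Let $\Psi$ be any product of these maps, with index word $w$. Apply Corollary~\ref{cor:inside} to $\Pi\sigma\Pi$, with $\hat\Ai=\spn(\rho)$, and bound the remainder by \eqref{eq:gentle}. This gives, for every state $\sigma$,
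\begin{equation}\label{eq:twostep}
\|\Psi(\sigma)-\rho\|_1\le C\theta^{m(w)}+3\sqrt{\Tr(\Pi^\perp\sigma)} .
\end{equation}
For (c), use \eqref{eq:leak} for $t$ cycles and \eqref{eq:twostep} for the next $t$, and recall that the distance from $\rho$ never increases. For (d), the state $\sigma_t$ after $t$ steps has mean $\bar\Ti^t(\sigma)$. Apply \eqref{eq:twostep} to $\sigma_t$ and the next $t$ maps. By \eqref{eq:random}, \eqref{eq:leak} and Jensen's inequality, $\mathbb E\|\sigma_{2t}-\rho\|_1\to0$. The distance is non-increasing along each path, so it tends to zero almost surely.

(c)$\Rightarrow$(a). Use the cyclic sequence of the $\Ti_j$.

(d)$\Rightarrow$(e). By bounded convergence, $\bar\Ti^k(\sigma)\to\rho$. The Lindblad generators $\Li_j=\Ti_j-\Ii$ annihilate $\rho$, and
\[\exp\Big(t\sum_j\Li_j\Big)(\sigma)=e^{-rt}\sum_{k\ge0}\frac{(rt)^k}{k!}\,\bar\Ti^k(\sigma)\to\rho .\]
\qed

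In several situations the subspace $\Ri$ need not be computed.

\begin{thm}[Intersection criteria]\label{thm:flat}
Let $\rho$ be any state.
\begin{itemize}
\item[(i)] If $\rho$ is QLS, then $\dim\Mi=1$. If $\dim\Mi=1$, then \eqref{eq:I} holds.
\item[(ii)] Suppose that $r=2$, or that the neighborhoods are connected and every single-subsystem state $\rho_a$ is singular. Then $\rho$ is QLS if and only if $\dim\Mi=1$.
\item[(iii)] Suppose that $\supp(\rho)=\bigcap_j\ran P_j$. Then $\rho$ is QLS if and only if \eqref{eq:I} holds.
\end{itemize}
\end{thm}

\pf (i) A stabilizing sequence is admissible for the sets $\Fi_j$, and it forces \eqref{eq:I}. Both claims therefore follow from Theorem~\ref{thm:main}.

By (i) and Theorem~\ref{thm:ql}, it remains to show in each case that $\Vi\equiv\Ri^\perp$ vanishes. Suppose it does not. Recall that $\Vi$ is orthogonal to $\supp(\rho)$ and invariant under all $\Ui_j$.

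(ii) Let $\dim\Mi=1$, so that $\Mi=\C\Pi$. The projector onto $\Vi$ commutes with each $\dag$-algebra $\Ki_j$. If $\Vi\subseteq\ran P_j$ for all $j$, this projector would lie in $\Mi$ by (F3), which is impossible. So we may assume $P_1^\perp\Vi\ne\{0\}$.

We use the following growth step. Suppose that $\Vi\supseteq\Hi_S\otimes g$ for some $g\in\Hi_{\overline S}$, and that $P_j^\perp(\Hi_S\otimes g)\ne\{0\}$. Then
\begin{equation}\label{eq:grow}
\Vi\supseteq\Hi_{S\cup\Ni_j}\otimes g'\quad\text{for some } g'\ne0 .
\end{equation}
To see this, choose $u\in\Hi_{S\cap\Ni_j}$ and $q\in\ran P_{\Ni_j}^\perp$ such that $g'=(\bra q\otimes I)(u\otimes g)\ne0$. For any $x\in\Hi_{S\setminus\Ni_j}$ and $y\in\Hi_{\Ni_j}$, the operator $\ket y\bra q\otimes I\in\Ui_j$ maps $x\otimes u\otimes g\in\Vi$ to $x\otimes y\otimes g'$. This proves \eqref{eq:grow}.

Taking $S=\emptyset$ and $j=1$, we get $\Vi\supseteq\Hi_{\Ni_1}\otimes g$ with $g\ne0$.

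Let $r=2$. If $P_2^\perp(\Hi_{\Ni_1}\otimes g)\ne\{0\}$, then \eqref{eq:grow} gives $\Vi=\Hi$, a contradiction. Otherwise, since $\overline\Ni_1\subseteq\Ni_2$,
\[\Hi_{\Ni_1}\otimes g\subseteq\ran P_2\subseteq\Hi_{\Ni_1}\otimes\supp(\rho_{\overline\Ni_1}).\]
Then $\bra g\rho_{\overline\Ni_1}\ket g>0$, so $\Vi$ is not orthogonal to $\supp(\rho)$. This is again a contradiction.

Now let the neighborhoods be connected and all $\rho_a$ singular. Suppose that $\Vi\supseteq\Hi_S\otimes g$ with $g\neq0$, and that $a\in S\cap\Ni_j$. A vector of $\Hi_S\otimes g$ whose factor at $a$ lies in $\ker\rho_a$ belongs to $\ran P_j^\perp$. So \eqref{eq:grow} applies to every neighborhood that meets $S$. By connectedness we reach $\Vi=\Hi$, a contradiction.

(iii) The operator $\sum_jP_j^\perp$ has kernel $\supp(\rho)$ and preserves $\Vi$. It is thus invertible on $\Vi$, and $\Vi=\sum_jP_j^\perp\Vi$. We conclude with a Hamming-distance argument in the spirit of \cite{schoening}. Product operators span $\Bi(\Hi)$. Hence there are $v\in\Vi$, $\psi\in\supp(\rho)$ and $X=\bigotimes_{a\in S}X_a\otimes I_{\overline S}$ with $\bra vX\ket\psi\ne0$. Choose them with $|S|$ minimal. We may assume that $v=P_j^\perp v$ for some $j$.

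If $S\cap\Ni_j=\emptyset$, then $P_j^\perp X\psi=XP_j^\perp\psi=0$, a contradiction. Otherwise write $X=X'X''$, where $X'$ acts on $S\cap\Ni_j$ and $X''$ on $S\setminus\Ni_j$. The vector $v'=X'^\dag P_j^\perp v$ lies in $\Vi$, and $\bra{v'}X''\ket\psi\ne0$. This contradicts minimality. \qed

\noindent{\em Remark:} Part (iii) recovers the previously known cases. Its continuous-time form is \cite[Thm.~10]{jtv}. Its hypothesis is automatic for full-rank states. For pure states $\Fi_j=\Bi(\ran P_j)$, so the hypothesis is equivalent to \eqref{eq:I}. This gives \cite[Thms.~8, 9]{tzjv}.

\subsection{Examples and counterexamples}

$\bullet$ {\em A target that violates the support condition.---} Take four qubits with $\Ni_1=\{1,2,3\}$ and $\Ni_2=\{2,3,4\}$. Let $s_k$ be the normalized symmetric three-qubit vector with $k$ excitations. Let $\rho$ be a mixture, with positive weights $p$ and $1-p$, of the Dicke and GHZ vectors
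\[(s_2\ket0+s_1\ket1)/\sqrt2,\qquad(s_0\ket0+s_3\ket1)/\sqrt2 .\]
This state is known to be stabilizable \cite{jtv}, although it violates \eqref{eq:S}. Theorem~\ref{thm:flat}(ii) decides it as follows.

The Schmidt span on $\Ni_1$ is already of the form \eqref{eq:block}, with a single block $\Bi(\C^2)\otimes{\rm diag}(p,1-p)$. Its noise algebra acts irreducibly on $\supp(\rho)$ and contains the exchange $s_0\leftrightarrow s_2$, $s_1\leftrightarrow s_3$. The range of $Q-\Pi$ is invariant under this exchange. It lies in $\ran P_1\cap\ran P_2$, the symmetric subspace, and hence in the span of
\[s_0\ket0-s_3\ket1,\quad\sqrt3\,s_1\ket0+s_0\ket1,\quad s_3\ket0+\sqrt3\,s_2\ket1 .\]
The exchange sends these three vectors to non-symmetric vectors with $2$, $3$ and $1$ excitations. No nonzero combination of the images is symmetric. Thus $Q=\Pi$, and irreducibility gives $\dim\Mi=1$.

\vskip 1ex
$\bullet$ {\em Incompatible local equilibria.---} Condition \eqref{eq:I} overlooks an invariant subspace on which different neighborhoods demand different equilibria. This is the first obstruction.

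\begin{prop}\label{prop:four}
Let $\tau$ be a full-rank state on $\C^k$ other than $I/k$. On $\C^2\otimes\C^2\otimes\C^k\otimes\C^2$, with $\Ni_1=\{1,2,3\}$ and $\Ni_2=\{2,3,4\}$, there is a state with the same nonzero eigenvalues as $\tau$ that satisfies \eqref{eq:I} and is neither QLS nor FFQLS.
\end{prop}

\pf We write subsystem $3$ as the last tensor factor. On qubits $1,2,4$, let $\ket\pm=(\ket{000}\pm\ket{111})/\sqrt2$, and let $X_a,Z_a$ be Pauli operators. Let $V$ exchange two vectors of an orthonormal eigenbasis of $\tau$ that have different eigenvalues, and fix the others. Define the Hermitian unitaries
\begin{align*}
U_1&=\tfrac12(I+X_1X_2)\otimes I+\tfrac12(I-X_1X_2)\otimes V,\\
U_2&=\tfrac12(I+X_4)\otimes I+\tfrac12(I-X_4)\otimes V .
\end{align*}
Then $U_j$ acts within $\Ni_j$. With $E_\pm=\frac12(I\pm X_1X_2X_4)$,
\begin{equation}\label{eq:W}
W\equiv U_2U_1=E_+\otimes I+E_-\otimes V .
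\end{equation}
Since $E_\pm\ket\pm=\ket\pm$, we can define
\[\rho\equiv U_1(\ketbra+\otimes\tau)U_1=U_2(\ketbra+\otimes\tau)U_2 .\]
On either neighborhood, the Schmidt span of $\ketbra+\otimes\tau$ is $\Bi(\spn\{\ket{00},\ket{11}\})\otimes\tau$, which is already a fixed-point set. Hence
\[\Fi_j=U_j[\Bi(G_j)\otimes\tau]U_j,\qquad\Fi_j^\flat=U_j[\Bi(G_j)\otimes I]U_j,\]
where $G_1$ and $G_2$ are the $+1$ eigenspaces of $Z_1Z_2$ and $Z_2Z_4$ on the three qubits.

An element of $\Fi_1\cap\Fi_2$ corresponds to $x\in\Bi(G_1)$ and $y\in\Bi(G_2)$ with $W(x\otimes\tau)W=y\otimes\tau$. In terms of the blocks $x_{\alpha\beta}=E_\alpha xE_\beta$, this reads
\begin{align*}
x_{++}\otimes\tau&=y_{++}\otimes\tau,& x_{+-}\otimes\tau V&=y_{+-}\otimes\tau,\\
x_{-+}\otimes V\tau&=y_{-+}\otimes\tau,& x_{--}\otimes V\tau V&=y_{--}\otimes\tau .
\end{align*}
None of $\tau V$, $V\tau$ and $V\tau V$ is proportional to $\tau$. So $x=y=x_{++}$, and this is an operator on $G_1\cap G_2\cap\ran E_+=\C\ket+$. This proves \eqref{eq:I}.

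On the other hand, \eqref{eq:W} gives
\[U_1(\ketbra\pm\otimes I)U_1=U_2(\ketbra\pm\otimes I)U_2\]
for both signs. These are two mutually orthogonal projectors in $\Mi$, so $\dim\Mi\ge2$. By Theorems~\ref{thm:flat}(i) and \ref{thm:ql}, $\rho$ is neither QLS nor FFQLS. \qed

For $k=2$ this is a four-qubit counterexample to the conjecture of \cite{jtv}. Its rank is the smallest possible, since the conjecture holds for pure states.

\vskip 1ex
$\bullet$ {\em Errors detected in the wrong place.---} Even $\dim\Mi=1$ is not sufficient in general. The only neighborhood that detects an error may have no access to the subsystems that carry it. This second obstruction occurs for a uniform classical distribution.

Label nine qubits by bits $x_1,\dots,x_4,y_1,\dots,y_4,z$. Modulo $2$, put
\[\textstyle\pi=\sum_ix_i,\qquad\chi=z+\sum_ix_iy_i .\]
Let $\rho$ be the uniform mixture of the basis states in $\Omega=\{\pi=\chi=0\}$. The neighborhoods are
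\begin{align*}
\Ni_i&=\{x_i,x_{i+1},y_i,y_{i+1},z\},\quad i=1,2,3,\\
\Ni_4&=\{y_1,y_2,y_3,y_4,z\}.
\end{align*}

\begin{prop}\label{prop:nine}
(i) This state has $\dim\Mi=1$ and is not QLS. (ii) If each qubit is embedded in a qutrit, the same state is QLS for the same neighborhoods. (iii) Even then, no sequence of maps $\Phi\otimes\Ii_{\overline\Ni_j}$, with $\Phi$ a CPTP projection onto $\Fi_{\Ni_j}$, stabilizes it.
\end{prop}

\pf (i) A unitary on $\Ni_j$ that commutes with $\rho$ commutes with all of $\Fi_j$, by minimality. By (F2) it commutes with $\Mi$. This applies to each single-qubit Pauli $Z$, and to the permutations
\begin{align*}
(y_i,z)&\mapsto(y_i+1,\,z+x_i),\\
(x_i,x_{i+1},z)&\mapsto(x_i+1,\,x_{i+1}+1,\,z+y_i+y_{i+1}),
\end{align*}
with $i\le4$ and $i\le3$ respectively. These permutations preserve $\pi$ and $\chi$. They connect any two pairs $(x,y)$ with the same $\pi$, so they act transitively on each of the four level sets of $(\pi,\chi)$. Hence every $M\in\Mi$ is diagonal and constant on these level sets.

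No string in $\Omega$ has $z=1$ and $y\in\{0000,1111\}$. So $P_4$, and with it $M$, vanishes on such strings. Each level set other than $\Omega$ contains one: take $y=0000$ if $\chi=1$, and $y=1111$ if $(\pi,\chi)=(1,0)$. Thus $\Mi=\spn(\rho)$.

For $i\le3$, every string $u$ on $\Ni_i$ extends to a string $(u,e)\in\Omega$. Indeed, choose the two remaining $x$ bits so that $\pi=0$ and they are not both zero, and then choose the remaining $y$ bits so that $\chi=0$. Each $K\otimes I\in\Ui_i$ preserves $\supp(\rho)$ by Lemma~\ref{lem:ki}. So $\bra{u'}K\ket u\ne0$ implies $(u',e)\in\Omega$, and therefore $u$ and $u'$ have the same value of $x_i+x_{i+1}$. Thus $\Ui_1$, $\Ui_2$ and $\Ui_3$ conserve $\pi$. So does $\Ui_4$, which does not act on the $x$ bits. A state with $\pi=1$ can never approach $\rho$.

(ii) The embedding changes neither the Schmidt spans nor the sets $\Fi_{\Ni_j}$. Every element of the new $\Mi$ is supported in $\bigcap_j\ran P_j$, which lies in the qubit subspace. Hence $\Mi$ is unchanged too. The neighborhoods are connected and every $\rho_a$ is now singular, so Theorem~\ref{thm:flat}(ii) applies.

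(iii) Consider the states supported on qubit strings with $\pi=1$. For $i\le3$ they are supported in $\ran P_i$, where the Kraus operators act as elements of $\Ki_i$ and conserve $\pi$. A projection onto $\Fi_{\Ni_4}$ leaves $\Ni_4$ on its qubit levels and does not act on the $x$ bits. So this set of states is invariant. \qed

\noindent{\em Remark:} The embedding leaves $\bigcap_j\Fi_j$, $\bigcap_j\Fi_j^\flat$ and $\bigcap_j\supp(\Fi_j)$ unchanged. These intersections therefore do not determine stabilizability, which explains the presence of $\Ri$ in Theorem~\ref{thm:ql}. Part (iii) shows that the maps $\Ei_j^{\rm out}$ cannot be dropped from that theorem. By populating an unused level, they pass the detection of an error on to adjacent neighborhoods.

\section{Conclusions}

For finite-dimensional systems, we have determined when a nonzero intersection of fixed-point sets can be stabilized by maps that each fix one of them. The answer compares this intersection with that of the support algebras. Whenever stabilization is possible, the canonical projections achieve it in every order that keeps using all of them. Under locality constraints, we have characterized the stabilizable states of every rank, and shown that discrete-time and frustration-free continuous-time dynamics stabilize the same states. Intermediate ranks bring two obstructions that are absent for pure and for full-rank targets, and each refutes the conjectured sufficiency of \eqref{eq:I}.

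Some questions remain. Our local protocols use cyclic or independent random orders, and we do not know whether every QLS state admits finitely many local maps that work in arbitrary order. It would also be useful to bound the convergence rate in terms of the system size for structured families of targets. Finally, generators that are not frustration-free, and exact stabilization in finite time \cite{fts}, lie outside the present results.

\end{document}
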